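\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ud}{\,\mathrm{d}}

\title{A short proof of polynomial query complexity\\ for reverse diffusion sampling in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vacher, Chehab and Korba proved that a reverse diffusion with self-normalized Monte Carlo scores samples any semi-log-convex, dissipative distribution with polynomially many queries in fixed dimension. We give a short proof, for the same algorithm and the same parameters. We bound the error of the estimator by adding one sample and using symmetry, and we bound the importance weights by one Gaussian integral. The argument uses no evolution equation and no stochastic calculus. It also weakens dissipativity to a finite second moment and improves the dependence on the semi-log-convexity constant.
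\end{abstract}

\section{Introduction}

Let $\mu\propto e^{-V}$ be a probability density on $\R^d$, and suppose that we can only evaluate $V$. We want to draw from a law close to $\mu$ in Kullback--Leibler ($\KL$) divergence, using few evaluations.

\paragraph{Multi-modal distributions}
When $\mu$ has distant modes, Langevin algorithms can take exponentially long to move between them. \citet{VCK} showed that reverse diffusion avoids this cost in fixed dimension. Their algorithm estimates each intermediate score by a weighted mean of Gaussian vectors. If $\nabla^2V\preceq\beta I_d$ and $\langle\nabla V(x),x\rangle\ge a\|x\|^2-b$, it reaches expected $\KL$ error $\epsilon\beta^{d+3}(b+d)/a^2$, up to logarithms, with $d\epsilon^{-2(d+2)}$ queries.

Their proof is long. A Taylor expansion of the estimator brings in the squared weights, and hence a second diffusion started from the density proportional to $e^{-2V}$. One must then control the ratio of the densities of the two diffusions. This takes a parabolic equation, a maximum principle, a Hessian estimate of \citet{MS} and three successive Gr\"onwall arguments.

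\paragraph{Our contributions}
We replace this analysis by two observations.
\begin{enumerate}
\item A weighted mean minimizes a weighted sum of squares. Comparing the means of $n$ and $n+1$ samples therefore bounds the quadratic error, and the bound involves only the moment of order $3/2$ of the weights.
\item The weights are the density of a posterior distribution relative to a Gaussian. This posterior is semi-log-convex, so its density is bounded. The bound is enough to integrate the moment of order $3/2$.
\end{enumerate}
We also prove the reduction from sampling to score estimation, which the original proof imports. Apart from elementary facts, the only result we use without proof is the Gaussian logarithmic Sobolev inequality.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:main} presents the result and Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:proof} states the steps of the proof and the formal theorem. The appendices contain complete proofs.

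\section{Related work}\label{sec:related}

\paragraph{Diffusion-based methods}
Reverse diffusion has been combined with Langevin score estimates \citep{Huang} and with rejection sampling \citep{HRT}. The algorithm and the theorem studied here are due to \citet{VCK}, and we know of no other proof of their theorem. We keep two elementary ingredients of their argument: a weighted mean is no larger in norm than the largest sample, and a semi-log-convex density is bounded. Exponential dependence on $d$ cannot be avoided, even for log-smooth targets \citep{HZ}.

\paragraph{Self-normalized importance sampling}
General error bounds appear in \citet{Agapiou} and \citet{DJKW}. The latter also treat weights with a moment of order $p\in(1,2)$, for which they bound error moments of order at most $p$. Our argument adapts the leave-one-out method of learning theory \citep{BE,SSSS}. The symmetry between one extra weighted sample and $n$ proposals also underlies particle MCMC and iterated importance resampling \citep{ADH,Cardoso}.

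\paragraph{Discretization bounds}
\citet{CDG} bound the error of reverse diffusion under finite Fisher information, by stochastic calculus. Their integrator freezes the score relative to the Gaussian, so it differs slightly from the one used here. Proposition~\ref{prop:reduction} is a variant of their theorem. Like \citet{RP}, we work in discrete time, apply the chain rule and telescope. We bound each step by the inequality of \citet{Gross}, where they use the I-MMSE identity.

\section{The main result and its application to Gaussian mixtures}\label{sec:main}

\subsection{Main result}

We write $m_2=\int\|x\|^2\ud\mu$, and $\gamma$ for the standard Gaussian law on $\R^d$ and its density. The symbol $\lesssim$ hides a universal constant only; all logarithms are displayed.

\begin{assumption}[Semi-log-convexity]\label{ass:semi}
The potential $V$ is $C^2$ and $\nabla^2V\preceq\beta I_d$, where $\beta\ge1$.
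\end{assumption}

Taking $\beta\ge1$ excludes no target, since $\beta$ can be increased. This normalization is implicit in the original proof, and the original bound is false without it (Appendix~\ref{app:beta}).

\begin{assumption}[Dissipativity]\label{ass:diss}
There are $a>0$ and $b\ge0$ such that $\langle\nabla V(x),x\rangle\ge a\|x\|^2-b$ for all $x$.
\end{assumption}

\begin{theorem}[Main result, informal]\label{th:informal}
Under Assumptions~\ref{ass:semi} and~\ref{ass:diss}, the algorithm of \citet{VCK}, tuned with $\epsilon$ and $d$ only, makes $d\epsilon^{-2(d+2)}$ queries to $V$ and returns a sample whose law $\hat p$ satisfies
\[
\E[\KL(\mu,\hat p)]\lesssim\epsilon\log^2(1/\epsilon)\,\beta^{d+3}(b+d)/a^2 .
\]
In fixed dimension, error $\delta$ thus costs $\mathrm{poly}(\beta,(b+1)/a,1/\delta)$ queries.
\end{theorem}

\paragraph{Overall comparison}
This is the content of Theorems~1 and~9 of \citet{VCK}. Our formal statement, Theorem~\ref{th:main}, is stronger. It needs only $m_2<\infty$ in place of Assumption~\ref{ass:diss}, and for $\epsilon\le1/(2\sqrt\beta)$ it gives
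\begin{equation}\label{eq:small}
\E[\KL(\mu,\hat p)]\lesssim\epsilon^2m_2+\epsilon\beta d\log^2(1/\epsilon).
\end{equation}
Table~\ref{tab} compares the two proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.16\textwidth}p{0.43\textwidth}p{0.31\textwidth}}
\toprule
Step & \citet{VCK} & This paper\\
\midrule
Estimator & Taylor expansion on a good event, Chebyshev's inequality on its complement & One extra sample, H\"older's inequality\\[2pt]
Weights & Pointwise bounds on scores and Laplacians; evolution of three moments of a density ratio; lower bound on $\mu(0)$ & A density bound and a Gaussian integral\\[2pt]
Discretization & Quoted from \citet{CDG} & Proved in discrete time\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Application to Gaussian mixtures}

Let $\mu$ be a finite Gaussian mixture whose means have norm at most $R$ and whose covariances have eigenvalues in $[\lambda_{\min},\lambda_{\max}]$, with $\lambda_{\min}>0$. Take $\beta=\max(1,1/\lambda_{\min})$. Then $e^{\beta\|x\|^2/2}\mu(x)$ is a sum of log-convex functions, so it is log-convex and Assumption~\ref{ass:semi} holds, as observed by \citet{VCK}. Since $m_2\le R^2+d\lambda_{\max}$, the bound \eqref{eq:small} applies with no need to check dissipativity.

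\section{The sampling algorithm}\label{sec:algo}

\subsection{Reverse diffusion: reduction to score estimation}

Let $(X_t)$ be the Ornstein--Uhlenbeck process started from $X_0\sim\mu$, and let $p_t$ be the density of $X_t$. We use only that it is a Markov process with transitions
\[
X_t=e^{-(t-r)}X_r+\sigma_{t-r}G\quad(r<t),\qquad \sigma_t^2=1-e^{-2t},
\]
where $G\sim\gamma$ is independent of $X_r$.

Fix a horizon $T$ and a number of steps $N$, and set $h=T/N$ and $t_k=kh$. Let $s_k$ be an approximation of the score $\nabla\log p_{t_k}$. The sampler draws independent $Y_N,\xi_1,\dots,\xi_N\sim\gamma$, computes
\begin{equation}\label{eq:algo}
Y_{k-1}=e^hY_k+2(e^h-1)s_k(Y_k)+\sqrt{e^{2h}-1}\,\xi_k,\qquad k=N,\dots,1,
\end{equation}
and returns $Y_0$. Each step solves $\mathrm dY=(Y+2s_k(Y_k))\ud t+\sqrt2\ud B$ exactly over a time $h$. This is the scheme of \citet[Eq.~3]{VCK}, with indices counted downwards.

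\begin{proposition}[From scores to samples]\label{prop:reduction}
Suppose that $V$ is $C^1$ and that $m_2$ and $J=\int\|\nabla V\|^2\ud\mu$ are finite. Let $T\ge\log2$ and $h\le1/2$. For deterministic measurable $s_1,\dots,s_N$, the law $p$ of $Y_0$ satisfies
\[
\KL(\mu,p)\lesssim e^{-2T}(m_2+d)+hT(J+d)+h\sum_{k=1}^N\|s_k-\nabla\log p_{t_k}\|^2_{L^2(p_{t_k})}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:reduction}.

\subsection{The self-normalized estimator}

Fix $t>0$, write $X_t=e^{-t}X_0+\sigma_tG$, and define the weights
\[
w_z(g)=\frac{e^{td}\,\mu\big(e^t(z-\sigma_tg)\big)}{p_t(z)}.
\]
The pair $(X_t,G)$ has density $p_t(z)w_z(g)\gamma(g)$. Thus $w_z\gamma$ is the posterior density of $G$ given $X_t=z$, and
\begin{equation}\label{eq:marginals}
\int w_z(g)\gamma(g)\ud g=1,\qquad\int w_z(g)p_t(z)\ud z=1.
\end{equation}
Differentiating $p_t(z)=\sigma_t^{-d}\int\gamma\big((z-e^{-t}x)/\sigma_t\big)\mu(x)\ud x$ gives Tweedie's formula,
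\begin{equation}\label{eq:tweedie}
\nabla\log p_t(z)=-\frac1{\sigma_t}\E[G\mid X_t=z]=-\frac1{\sigma_t}\int g\,w_z(g)\gamma(g)\ud g .
\end{equation}
The estimator replaces this integral by a weighted mean of independent $G_1,\dots,G_n\sim\gamma$:
\begin{equation}\label{eq:estimator}
\hat s_{t,n}(z)=-\frac1{\sigma_t}\frac{\sum_{i=1}^nw_z(G_i)G_i}{\sum_{i=1}^nw_z(G_i)}
=-\frac1{\sigma_t}\frac{\sum_{i=1}^nG_i\,e^{-V(e^t(z-\sigma_tG_i))}}{\sum_{i=1}^ne^{-V(e^t(z-\sigma_tG_i))}} .
\end{equation}
It costs $n$ queries to $V$. With $y_i=\sigma_tG_i$, it is the estimator of \citet[Eq.~5]{VCK}.

The algorithm runs \eqref{eq:algo} with $s_k=\hat s_{t_k,n}$, drawing a fresh batch $(G_i)$ for each step. We denote by $\hat p$ the law of $Y_0$ given all the batches. By convexity, a bound on $\E[\KL(\mu,\hat p)]$ also holds for the unconditional law of $Y_0$.

\section{Steps of the proof of the main result}\label{sec:proof}

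We (i) bound the error of a weighted mean by a moment of its weights, (ii) bound that moment on average over $z\sim p_t$, and (iii) sum the errors with Proposition~\ref{prop:reduction}.

\begin{proposition}[Quadratic error of a weighted mean]\label{prop:mean}
Let $w:\R^d\to(0,\infty)$ be bounded and measurable, with $\int w\ud\gamma=1$. Let $m=\int g\,w(g)\ud\gamma(g)$ and $\hat m=\sum_{i=1}^nw(G_i)G_i\big/\sum_{i=1}^nw(G_i)$, where $G_1,\dots,G_n\sim\gamma$ are independent. Then
\[
\E\|\hat m-m\|^2\lesssim\frac{d+\log n}{n^{1/3}}\,\|w\|_{L^{3/2}(\gamma)} .
\]
\end{proposition}

The proof, in Appendix~\ref{app:mean}, needs no lower bound on the denominator. It uses instead that one sample among $n+1$ carries, on average, a fraction $1/(n+1)$ of the total weight.

The assumptions on $V$ enter through the following known facts.

\begin{lemma}[Elementary bounds]\label{lem:basic}
\textup{(i)} If $\rho=e^{-U}$ is a probability density with $U\in C^2$ and $\nabla^2U\preceq LI_d$ for some $L>0$, then
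\[
\sup\rho\le(L/2\pi)^{d/2},\qquad\int\|\nabla U\|^2\ud\rho\le Ld .
\]
\textup{(ii)} Under Assumptions~\ref{ass:semi} and~\ref{ass:diss}, we have $a\le\beta$ and $m_2\le(b+d)/a$.
\end{lemma}

We apply the density bound to the posterior $w_z\gamma$. It shows that $w_z(g)\le(\sqrt\beta e^t)^de^{\|g\|^2/2}$, uniformly in $z$. The right-hand side is not integrable against $\gamma$, but its square root is. This is the reason for the exponent $3/2$.

\begin{proposition}[Integrated score error]\label{prop:score}
Under Assumption~\ref{ass:semi}, for all $t>0$ and $n\ge1$,
\[
\E\|\hat s_{t,n}-\nabla\log p_t\|^2_{L^2(p_t)}\lesssim\frac{d+\log n}{\sigma_t^2}\left(\frac{(2\sqrt\beta\,e^t)^d}{n}\right)^{1/3}.
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:score}. Substituting the parameters, in Appendix~\ref{app:main}, gives the theorem.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:semi} holds and $m_2<\infty$. Run \eqref{eq:algo} with $N=1/\epsilon\ge2$ steps, horizon $T=\log(1/\epsilon)$, and the estimators \eqref{eq:estimator} with $n=d\epsilon^{-(2d+3)}$. The algorithm makes $d\epsilon^{-2(d+2)}$ queries to $V$, and
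\begin{equation}\label{eq:general}
\E[\KL(\mu,\hat p)]\lesssim\epsilon^2m_2+\epsilon d\log^2(1/\epsilon)\Big(\beta+(2\epsilon\sqrt\beta)^{d/3}\Big).
\end{equation}
If Assumption~\ref{ass:diss} also holds, then $m_2$ is automatically finite and
\begin{equation}\label{eq:original}
\E[\KL(\mu,\hat p)]\lesssim\epsilon\log^2(1/\epsilon)\,\beta^{d+3}(b+d)/a^2 .
\end{equation}
\end{theorem}

For $\epsilon\le1/(2\sqrt\beta)$, the bound \eqref{eq:general} reduces to \eqref{eq:small}. Hence error $\delta\in(0,1)$ is reached with $N=\tilde O(\beta d/\delta+\sqrt{m_2/\delta})$ steps and $dN^{2d+4}$ queries, each accompanied by $O(d)$ arithmetic operations. Together with $m_2\le(b+d)/a$, this gives the last claim of Theorem~\ref{th:informal}.

\section{Conclusion}

The guarantee of \citet{VCK} follows from the least-squares property of a weighted mean and a bound on a posterior density. Our score error decays like $n^{-1/3}$, whereas theirs decays like $n^{-1}$. The slower rate suffices for their parameters, because the decay starts when $n$ is of order $(2\sqrt\beta e^t)^d$. We have not tried to optimize the exponent in the query complexity.

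\begin{thebibliography}{99}\small

\bibitem[Agapiou et~al.(2017)]{Agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M. Stuart. Importance sampling: Intrinsic dimension and computational cost. \emph{Statistical Science}, 2017.

\bibitem[Altschuler and Chewi(2024)]{AC}
J.~M. Altschuler and S.~Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. arXiv preprint, 2024.

\bibitem[Andrieu et~al.(2010)]{ADH}
C.~Andrieu, A.~Doucet and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{Journal of the Royal Statistical Society B}, 2010.

\bibitem[Blachman(1965)]{Blachman}
N.~M. Blachman. The convolution inequality for entropy powers. \emph{IEEE Transactions on Information Theory}, 1965.

\bibitem[Bousquet and Elisseeff(2002)]{BE}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.

\bibitem[Cardoso et~al.(2022)]{Cardoso}
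G.~Cardoso, S.~Samsonov, A.~Thin, E.~Moulines and J.~Olsson. BR-SNIS: Bias reduced self-normalized importance sampling. In \emph{NeurIPS}, 2022. arXiv:2207.06364.

\bibitem[Conforti et~al.(2025)]{CDG}
G.~Conforti, A.~Durmus and M.~Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM Journal on Mathematics of Data Science}, 2025. arXiv:2308.12240.

\bibitem[Deligiannidis et~al.(2026)]{DJKW}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch and G.~Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514, version of 2026.

\bibitem[Gross(1975)]{Gross}
L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 1975.

\bibitem[He et~al.(2024)]{HRT}
Ye He, K.~Rojas and M.~Tao. Zeroth-order sampling methods for non-log-concave distributions: Alleviating metastability by denoising diffusion. In \emph{NeurIPS}, 2024.

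\bibitem[He and Zhang(2025)]{HZ}
Yuchen He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. In \emph{COLT}, 2025. arXiv:2502.06200.

\bibitem[Huang et~al.(2024)]{Huang}
X.~Huang, H.~Dong, Y.~Hao, Y.-A. Ma and T.~Zhang. Reverse diffusion Monte Carlo. In \emph{ICLR}, 2024.

\bibitem[Mikulincer and Shenfeld(2023)]{MS}
D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2023.

\bibitem[Negrea(2022)]{Negrea}
J.~Negrea. \emph{Approximations and scaling limits of Markov chains with applications to MCMC and approximate inference}. PhD thesis, University of Toronto, 2022.

\bibitem[Reeves and Pfister(2025)]{RP}
G.~Reeves and H.~D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS}
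S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.

\bibitem[Stam(1959)]{Stam}
A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 1959.

\bibitem[Vacher et~al.(2025)]{VCK}
A.~Vacher, O.~Chehab and A.~Korba. Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion. In \emph{NeurIPS}, 2025. arXiv:2501.00565.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

Draw one more independent sample $G_0\sim\gamma$, and set
\[
w_i=w(G_i),\qquad\theta=\frac{w_0}{w_0+\dots+w_n},\qquad\tilde m=\theta G_0+(1-\theta)\hat m,\qquad M=\max_{0\le i\le n}\|G_i\|^2 .
\]
Since $\E w_0=1$, $\E[w_0(G_0-m)]=0$ and $\hat m$ is independent of $G_0$,
\begin{equation}\label{eq:out}
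\E\|\hat m-m\|^2=\E[w_0\|G_0-\hat m\|^2]-\E[w_0\|G_0-m\|^2].
\end{equation}
The point $\tilde m$ is the weighted mean of all $n+1$ samples, so $\sum_{i=0}^nw_i\|G_i-\tilde m\|^2\le\sum_{i=0}^nw_i\|G_i-m\|^2$. It is also a symmetric function of these samples. Taking expectations gives
\begin{equation}\label{eq:in}
\E[w_0\|G_0-\tilde m\|^2]\le\E[w_0\|G_0-m\|^2].
\end{equation}
Insert \eqref{eq:in} into \eqref{eq:out}. Since $G_0-\tilde m=(1-\theta)(G_0-\hat m)$ and $\|G_0-\hat m\|^2\le4M$, H\"older's inequality gives
\[
\E\|\hat m-m\|^2\le\E\big[w_0(2\theta-\theta^2)\|G_0-\hat m\|^2\big]\le8\,\E[w_0\theta M]\le8\,\|w\|_{L^{3/2}(\gamma)}\,\E[\theta^3M^3]^{1/3}.
\]
The $n+1$ normalized weights sum to one and $M$ is symmetric, so
\[
\E[\theta^3M^3]\le\E[\theta M^3]=\frac{\E[M^3]}{n+1}.
\]
Finally, $\E e^{\|G_0\|^2/4}=2^{d/2}$. Markov's inequality and a union bound give
\[
\mathbb P\big(M>2d+4\log(n+1)+u\big)\le e^{-u/4}\qquad(u\ge0),
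\]
and hence $\E[M^3]^{1/3}\lesssim d+\log n$. \qed

\section{Proof of Lemma~\ref{lem:basic} and Proposition~\ref{prop:score}}\label{app:score}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) By Taylor's formula, for all $x,u\in\R^d$,
\[
\rho(x+u)\ge\rho(x)\exp\big(-\langle\nabla U(x),u\rangle-L\|u\|^2/2\big).
\]
Integrating in $u$ gives $1\ge\rho(x)(2\pi/L)^{d/2}e^{\|\nabla U(x)\|^2/(2L)}$, which implies the first bound. Integrating in $x$ gives $\int e^{-\langle\nabla U,u\rangle}\ud\rho\le e^{L\|u\|^2/2}$, the known sub-Gaussian property of the score \citep{Negrea,AC}. Average over $\pm u$ and use $\cosh y\ge1+y^2/2$ to get
\[
\int\langle\nabla U,u\rangle^2\ud\rho\le2\big(e^{L\|u\|^2/2}-1\big).
\]
Divide by $\|u\|^2$, let $u\to0$ along each coordinate axis, and sum.

(ii) We have $a\|x\|^2-b\le\langle\nabla V(x),x\rangle\le\langle\nabla V(0),x\rangle+\beta\|x\|^2$ for all $x$, so $a\le\beta$. On a ball $B$ centered at $0$, the field $x\mu(x)$ has nonnegative outward flux. Therefore
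\[
0\le\int_B\operatorname{div}(x\mu(x))\ud x=\int_B\big(d-\langle\nabla V(x),x\rangle\big)\ud\mu\le d+b-a\int_B\|x\|^2\ud\mu .
\]
Let the radius tend to infinity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Up to a constant, the posterior $w_z\gamma$ has potential $g\mapsto V(e^t(z-\sigma_tg))+\|g\|^2/2$. Its Hessian is at most $(\beta(e^{2t}-1)+1)I_d\preceq LI_d$, where $L=\beta e^{2t}$. Lemma~\ref{lem:basic}(i) gives
\[
w_z(g)\le L^{d/2}e^{\|g\|^2/2}.
\]
Apply this to the first factor in $w_z^{3/2}=w_z^{1/2}w_z$, and integrate the second factor in $z$ by \eqref{eq:marginals}:
\[
\iint w_z(g)^{3/2}p_t(z)\gamma(g)\ud z\ud g\le L^{d/4}\int e^{\|g\|^2/4}\gamma(g)\ud g=(2\sqrt L)^{d/2}.
\]
By Jensen's inequality, $\int\|w_z\|_{L^{3/2}(\gamma)}\,p_t(z)\ud z\le(2\sqrt L)^{d/3}$.

Each $w_z$ is bounded, because $\mu$ is bounded by Lemma~\ref{lem:basic}(i). By \eqref{eq:tweedie}, \eqref{eq:estimator} and Proposition~\ref{prop:mean},
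\[
\E\|\hat s_{t,n}(z)-\nabla\log p_t(z)\|^2\lesssim\frac{d+\log n}{\sigma_t^2\,n^{1/3}}\,\|w_z\|_{L^{3/2}(\gamma)} .
\]
Integrating against $p_t$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

We use the Gaussian logarithmic Sobolev inequality \citep{Gross}: if $q$ is a Gaussian density with covariance $vI_d$ and $\rho$ is a positive $C^1$ probability density, then
\begin{equation}\label{eq:lsi}
\KL(\rho,q)\le\frac v2\int\|\nabla\log(\rho/q)\|^2\ud\rho .
\end{equation}
Write $Z_k=X_{t_k}$, $S_k=\nabla\log p_{t_k}(Z_k)$, $J_k=\E\|S_k\|^2$ and $\mathcal E_k=\E\|s_k(Z_k)-S_k\|^2$. We may assume that every $\mathcal E_k$ is finite.

\paragraph{Scores along the forward process}
We have $J_0=J$, and \eqref{eq:tweedie} gives $(1-e^{-2t_k})J_k\le d$. In particular, each $\nabla p_{t_k}$ is integrable. For $j<k$, the vector $e^{t_k-t_j}Z_k$ is the sum of $Z_j$ and an independent Gaussian, with density $\phi$, say. The score of this sum is $\big((\nabla p_{t_j})*\phi\big)/(p_{t_j}*\phi)$. After rescaling, this is the classical identity \citep{Stam,Blachman}
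\begin{equation}\label{eq:projection}
\E[S_j\mid Z_k]=e^{-(t_k-t_j)}S_k .
\end{equation}
Taking $j=0$ gives $e^{-2t_k}J_k\le J$. Adding the two bounds on $J_k$ yields $J_k\le J+d$.

\paragraph{One step}
Put $v=e^{2h}-1\le4h$ and $c=2/(1+e^h)\in[e^{-h},1]$. Given $Z_k=z$, the density of $Z_{k-1}$ is
\[
\rho_{k,z}(x)\propto p_{t_{k-1}}(x)\exp\big(-\|x-e^hz\|^2/(2v)\big).
\]
Given $Y_k=z$, the law of $Y_{k-1}$ is $q_{k,z}=\cN(e^hz+vc\,s_k(z),vI_d)$. The quadratic terms cancel in the ratio, so
\[
\nabla\log(\rho_{k,z}/q_{k,z})(x)=\nabla\log p_{t_{k-1}}(x)-c\,s_k(z).
\]
By \eqref{eq:lsi}, and then by \eqref{eq:projection} and Pythagoras' theorem,
\begin{align*}
\E[\KL(\rho_{k,Z_k},q_{k,Z_k})]&\le2h\,\E\|S_{k-1}-c\,s_k(Z_k)\|^2\\
&=2h\big(J_{k-1}-e^{-2h}J_k+\E\|e^{-h}S_k-c\,s_k(Z_k)\|^2\big)\\
&\le2h\big(J_{k-1}-J_k+(2h+2h^2)J_k+2\mathcal E_k\big).
\end{align*}
The last line uses $1-e^{-2h}\le2h$, $|c-e^{-h}|\le h$ and $c\le1$.

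\paragraph{Summation}
Both $(Z_N,\dots,Z_0)$ and $(Y_N,\dots,Y_0)$ are Markov chains. Apply data processing and the chain rule for $\KL$. The differences $J_{k-1}-J_k$ telescope and $2h+2h^2\le3h$, so
\[
\KL(\mu,p)\le\KL(p_T,\gamma)+2hJ+6hT(J+d)+4h\sum_{k=1}^N\mathcal E_k .
\]
By convexity of $\KL$, and since $e^{-2T}\le1/4$,
\[
\KL(p_T,\gamma)\le\E\big[\KL\big(\cN(e^{-T}X_0,\sigma_T^2I_d),\gamma\big)\big]
=\frac{e^{-2T}m_2+d(\sigma_T^2-1-\log\sigma_T^2)}2\le\frac{e^{-2T}(m_2+d)}2 .
\]
As $T\ge\log2$, we have $hJ\lesssim hTJ$, and the result follows. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The number of queries is $Nn=d\epsilon^{-2(d+2)}$. We have $T=\log N\ge\log2$ and $h=\epsilon T\le1/e$. Also $J\le\beta d$ by Lemma~\ref{lem:basic}(i). Apply Proposition~\ref{prop:reduction} conditionally on the batches and take expectations. Since $e^{t_k}\le1/\epsilon$, Proposition~\ref{prop:score} gives
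\[
\E[\KL(\mu,\hat p)]\lesssim\epsilon^2(m_2+d)+\epsilon T^2\beta d+(d+\log n)\left(\frac{(2\sqrt\beta/\epsilon)^d}{n}\right)^{1/3}\sum_{k=1}^N\frac h{\sigma_{t_k}^2}.
\]
Because $\sigma_t^{-2}\le1+1/(2t)$, the sum is at most $T+\frac12\sum_{k\le N}1/k\lesssim T$. For $n=d\epsilon^{-(2d+3)}$,
\[
d+\log n\lesssim dT,\qquad\frac{(2\sqrt\beta/\epsilon)^d}{n}\le\epsilon^3(2\epsilon\sqrt\beta)^d .
\]
This proves \eqref{eq:general}.

Under Assumption~\ref{ass:diss}, put $K=\beta^{d+3}(b+d)/a^2$. Lemma~\ref{lem:basic}(ii) and $\beta\ge1$ give $m_2\le(b+d)/a\le K$ and $d\beta^{d+1}\le K$. Since $2\epsilon\le1$, both $\beta$ and $(2\epsilon\sqrt\beta)^{d/3}$ are at most $\beta^{d+1}$. Hence \eqref{eq:general} implies \eqref{eq:original}. \qed

\section{Discussion on the normalization of $\beta$}\label{app:beta}

\citet{VCK} state their assumption for $\beta\ge0$, but their final step replaces $\beta(1-e^{-2t})+e^{-2t}$ by $\beta$, which requires $\beta\ge1$. The bound \eqref{eq:original} cannot hold for all small $\beta$, as the following example shows.

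Fix $d$ and $\epsilon$, and take $\mu=\cN(0,\beta^{-1}I_d)$, $a=\beta$ and $b=1$. As $\beta\to0$, the quantity $\beta^{d+3}(b+d)/a^2=\beta^{d+1}(1+d)$ tends to zero, even after multiplication by any power of $\log(1/\beta)$. On the other hand, $\|\hat s_{t,n}(z)\|\le\sigma_t^{-1}\max_i\|G_i\|$ for every $V$ and $z$. By \eqref{eq:algo}, there is therefore a ball $B$, independent of $\beta$, with $\E[\hat p(B)]\ge3/4$. For small $\beta$ we have $\mu(B)\le1/4$, and the inequalities of Pinsker and Jensen give $\E[\KL(\mu,\hat p)]\ge1/2$.

For a target with $\nabla^2V\preceq\beta I_d$ and $\beta<1$, Theorem~\ref{th:main} applies with $\beta$ replaced by $1$.

\end{document}
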